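\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Two-Dimensional Naiman Inequality and Simultaneous Sieve Inference}
\author{Claude}
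\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Critical values of simultaneous confidence regions over time and state can be computed from the volume-of-tubes formula, that is, from the expected Euler characteristic of a Gaussian excursion set. For curves, Naiman's inequality says that this formula is conservative. For surfaces it has been justified as an approximation for a fixed field at high levels. We prove that the two-dimensional formula is an upper bound at every nonnegative level. The result holds for any centered, unit-variance, mean-square $C^1$ Gaussian field on a piecewise smooth Jordan domain, provided that the induced metric is smooth, has Gaussian curvature at most one, and admits geodesic coordinates on the domain. In particular, it holds for every stationary planar Gaussian field with finite, nondegenerate second spectral moments. The curvature threshold is sharp, and the induced metric may be replaced by any larger metric with the same properties. As an application, we obtain critical values for tensor-product sieves that are valid for the approximating Gaussian field, for any number of basis functions.
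\end{abstract}

\section{Introduction}\label{sec1}

Many questions about a regression surface concern all of its values at once. One may ask whether a relationship has changed over time, or whether it is linear in the covariate. Such questions are answered by simultaneous confidence regions (SCR), whose critical values are quantiles of the maximum of a Gaussian random field. The same quantiles are needed in brain imaging \cite{W96} and in searches for astrophysical sources \cite{VG}. They are almost never known exactly.

Our starting point is the time-inhomogeneous nonlinear regression
\begin{equation}\label{model}
Y_i=m(t_i,X_i)+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n .
\end{equation}
Ding and Zhou \cite{DZ21,DZ25} estimate $m$ with a tensor-product sieve. They describe the critical value $c$ of its SCR by the tube formula $\alpha\approx2\EC(c;\kappa_0,\zeta_0)$, where
\begin{equation}\label{EC}
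\EC(u;A,\ell)=\Pb(u)+\frac{\ell}{2\sqrt{2\pi}}\,\phi(u)+\frac{A}{2\pi}\,u\phi(u).
\end{equation}
Here $\phi$ and $\Pb$ are the standard normal density and tail function, and $\kappa_0$ and $\zeta_0$ are the area and boundary length of the surface traced out by the standardized estimator.

The classical theory justifies this formula for a fixed surface as $c\to\infty$. In sieve inference $\alpha$ is fixed and the surface changes with $n$. For a curve this would cause no difficulty, because the one-dimensional formula is always an upper bound. In this paper we prove the corresponding inequality for surfaces. Section \ref{sec_related} reviews earlier work, and Section \ref{sec_overview} describes our results.

\subsection{Some related results}\label{sec_related}

The tube formula is due to Hotelling \cite{Hot} and Weyl \cite{Weyl}, and it is exact for tubes of small radius. Naiman \cite{Nai} proved that for a curve it is an upper bound at every radius. Johnstone and Siegmund \cite{JS} gave a proof by counting upcrossings. The formula for surfaces was brought into statistics as an approximation by Knowles and Siegmund \cite{KS}, Sun \cite{Sun}, and Sun and Loader \cite{SL}.

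The quantity \eqref{EC} is also the expected Euler characteristic of the excursion set \cite{AT,TK}. Taylor, Takemura and Adler \cite{TTA} showed that its relative error is exponentially small as $u\to\infty$, at a rate that depends on a critical variance of the field. Their theorem does not give the sign of the error. On a surface, the Euler characteristic is the number of components minus the number of holes. It can therefore be zero or negative when the excursion set is nonempty, and the upcrossing argument does not extend; see \cite{AvD} for a discussion.

Non-asymptotic bounds have been obtained by counting local maxima \cite{AW} or record points \cite{Mer}. The closest result to ours is Theorem 1 of Aza\"is and Pham \cite{AP}. For a stationary planar field $Z$ with unit variance and $\operatorname{Cov}(\nabla Z)=I_2$, it bounds the excursion probability by
\begin{equation}\label{AP}
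\Pb(u)+\frac{\ell}{2\sqrt{2\pi}}\,\phi(u)+\frac{A}{2\pi}\big[\varkappa\,\phi(u/\varkappa)+u\,\Phi(u/\varkappa)\big]\phi(u),\qquad \varkappa^2=\operatorname{Var}(\partial_1^2Z)-1>0 .
\end{equation}
The bracket is larger than $u$, and it tends to infinity with the fourth spectral moment. Aza\"is and Pham compare \eqref{AP} with \eqref{EC} for isotropic fields on squares. They do not rank the two, on the ground that \eqref{EC} may fall below the true probability. To our knowledge, it was not known even in that case whether this can happen at a positive level.

\subsection{Overview of our results and novelties}\label{sec_overview}

Our contributions are as follows.
\begin{enumerate}
\item[(1).] We prove that \eqref{EC} bounds the excursion probability of a unit-variance, mean-square $C^1$ Gaussian field on a Jordan domain at every level $u\ge0$. The area and length may be measured in any smooth metric that dominates the induced metric, has curvature $K\le1$ and admits geodesic coordinates (Theorem \ref{main}). No condition is placed on the critical radius, on second derivatives of the field or on the decay of correlations.
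\item[(2).] For stationary fields on Jordan domains and $u\ge0$, it follows that the bracket in \eqref{AP} can be replaced by $u$ (Corollary \ref{stat}).
\item[(3).] We show that the inequality fails for every constant curvature $K>1$, and that the condition on geodesic coordinates cannot simply be omitted (Proposition \ref{sharp}).
\item[(4).] We obtain critical values for sieve SCRs whose coverage is at least $1-\alpha$ up to the Gaussian approximation error. When the limiting covariance is a Kronecker product, the formula of \cite{DZ21} can be used without modification (Theorem \ref{scr}).
\end{enumerate}

We describe the idea informally. Reveal the field gradually, as a Brownian motion in function space, and subtract the revealed part from the threshold. The threshold becomes a function $\psi$, and the conditional expectation of the Euler characteristic is a martingale. Now lower $\psi$ whenever this is needed to keep $\psi''+\psi\ge0$ along a fixed family of geodesics. This enlarges the excursion set and prevents holes from forming.

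It remains to see that the lowering costs nothing. By the Gauss equation, lowering $\psi$ at a point changes the expected Euler characteristic by a positive multiple of $\det(\nabla^2\psi+\psi g)+K-1$, where $g$ is the metric. At points where the constraint binds, the matrix has a zero diagonal entry, so its determinant is nonpositive. Hence the change is nonpositive when $K\le1$.

The proof makes this precise by a maximum principle on a triangulation. It uses discrete Euler characteristics as in Naiman and Wynn \cite{NW}, and it adjusts edge lengths by small rapid oscillations, an idea of Nash \cite{Nash}. Proving a Gaussian inequality by a maximum principle is in the spirit of Borell \cite{Bor}.

Section \ref{sec_model} states the assumptions and gives examples. Section \ref{sec_main} contains the inequality, and Section \ref{sec_scr} applies it to sieve inference. The proofs are in Appendix \ref{appA}, and three auxiliary lemmas are proved in Appendix \ref{appB}.

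\section{The models and assumptions}\label{sec_model}

A \emph{Jordan domain} is a compact planar region bounded by a piecewise smooth simple closed curve. We write $\|\cdot\|$ for the $L^2$ norm of a random variable. A mean-square differentiable field $Z$ induces the metric $g_Z(v)=\operatorname{Var}(\partial_vZ)$, which may be degenerate.

\begin{assumption}\label{A1}
$D$ is a Jordan domain with coordinates $(\theta,r)$, equipped with the metric
\begin{equation*}
g=\dd r^2+\sigma(\theta,r)^2\,\dd\theta^2 .
\end{equation*}
The function $\sigma$ is positive and $C^\infty$ near $D$, and $\sigma_{rr}+\sigma\ge0$ on $D$.
\end{assumption}

In such \emph{geodesic coordinates}, the lines $\theta=\text{const}$ are geodesics and the Gaussian curvature is $K=-\sigma_{rr}/\sigma$. The last condition therefore says that $K\le1$. We call a metric \emph{admissible} if it satisfies Assumption \ref{A1} after a $C^1$ change of variables.

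\begin{assumption}\label{A2}
$Z$ is a centered Gaussian field on $D$ with unit variance. It is continuously differentiable in mean square, and $g_Z\le g$.
\end{assumption}

Such a field has a version with continuous paths, which we always use. Here are some examples.

\begin{example}[Stationary fields]\label{ex_stat}
If $Z$ is stationary and $\operatorname{Cov}(\nabla Z)$ is finite and nonsingular, then $g_Z$ is constant. A linear change of variables gives $\sigma\equiv1$.
\end{example}

\begin{example}[Tensor products]\label{ex_tensor}
Let $Z(t,y)=\ip{\gamma_1(t)\otimes\gamma_2(y)}{\xi}$ on $[0,1]^2$. Here $\xi$ is standard normal, and $\gamma_1,\gamma_2$ are $C^1$ curves of unit vectors with lengths $L_1,L_2$. Then $g_Z=|\gamma_1'|^2\dd t^2+|\gamma_2'|^2\dd y^2$. For $\varepsilon>0$, use the coordinates $\theta=\int_0^t(|\gamma_1'|+\varepsilon)$ and $r=\int_0^y(|\gamma_2'|+\varepsilon)$. The assumptions then hold with $\sigma\equiv1$ on a rectangle with sides $L_1+\varepsilon$ and $L_2+\varepsilon$.
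\end{example}

\begin{example}[Curved surfaces]
Suppose that $D$ lies in a normal neighborhood of a point $o\notin D$ of a smooth Riemannian surface, and that $K\le1$ on $D$. Since $D$ is simply connected, the polar angle about $o$ has a single-valued branch on $D$, and so the metric is admissible. This covers every Jordan domain in a complete simply connected surface with $K\le0$. One instance is the hyperbolic plane induced by a location--scale search \cite{SW}. It also covers every Jordan domain that omits two antipodal points of a sphere of radius at least one.
\end{example}

\section{Naiman's inequality for surfaces}\label{sec_main}

\subsection{The main result}

\begin{theorem}\label{main}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Let $A$ be the area of $D$ and $\ell$ the length of $\partial D$, both in the metric $g$. Then
\begin{equation}\label{ineq}
\p\Big(\max_D Z>u\Big)\le\EC(u;A,\ell)\qquad\text{for all }u\ge0 .
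\end{equation}
\end{theorem}

Example \ref{ex_stat} gives the following case.

\begin{corollary}\label{stat}
Let $Z$ be a centered stationary Gaussian field on $\R^2$ with unit variance, whose matrix of second spectral moments is $I_2$. Then \eqref{ineq} holds for every Jordan domain $D$, with its Euclidean area and perimeter.
\end{corollary}

\begin{remark}
Corollary \ref{stat} requires neither isotropy nor convexity, and the fourth spectral moments may be infinite. When $\varkappa$ is moderate and $u$ is large, its numerical gain over \eqref{AP} is small. Its advantage is that the standard formula becomes valid uniformly over all spectra. When $g=g_Z$ and the conditions of \cite{TTA} hold, the difference between the two sides of \eqref{ineq} is exponentially smaller than each term of \eqref{EC} as $u\to\infty$. Hence none of the three coefficients can be reduced.
\end{remark}

\subsection{Sharpness of the assumptions}

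The restriction $u\ge0$ is necessary, since for $u<0$ the right-hand side of \eqref{ineq} is negative on large squares. The next result concerns the geometric conditions.

\begin{proposition}\label{sharp}
Let $D$ be a proper closed cap of positive radius on the unit sphere of $\R^3$, and let $0<a\le1$. Put
\[
Z(w)=\sqrt{1-a^2}\,\xi_0+a\ip{w}{\xi},\qquad w\in D,
\]
where $(\xi_0,\xi)$ is standard normal in $\R^4$. Then $g_Z$ has constant curvature $a^{-2}$. Let $A$ and $\ell$ be measured in $g_Z$. If $a<1$, or if $a=1$ and $D$ is larger than a hemisphere, then
\[
\p\Big(\max_DZ>u\Big)>\EC(u;A,\ell)\qquad\text{for all }u\ge0 .
\]
\end{proposition}

Thus for each $K>1$ the formula underestimates the excursion probability, even on arbitrarily small caps, which do have geodesic coordinates. The case $a=1$ shows that some global condition is needed in addition to $K\le1$. We do not claim that the existence of geodesic coordinates is the weakest such condition.

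\section{Statistical inference for the nonlinear regression}\label{sec_scr}

\subsection{Problem setup}

We return to \eqref{model}. As in \cite{DZ21}, the range of the covariate, which may be unbounded, is mapped monotonically into $[0,1]$. We write $y$ for the mapped variable. Let $\bm b(t,y)=\bm b_1(t)\otimes\bm b_2(y)$ be a vector of $C^1$ basis functions on $[0,1]^2$ that vanishes nowhere, and let $\widehat m=\bm b^\top\widehat{\bm\beta}$ be the least squares estimator.

Let $\Sigma$ be the positive definite covariance matrix used in the Gaussian approximation of $\sqrt n(\widehat{\bm\beta}-\bm\beta)$. Usually $\Sigma=\Pi^{-1}\Omega\Pi^{-1}$, where $\Pi$ is the limiting Gram matrix and $\Omega$ is the integrated long-run covariance of the scores. The approximating field is
\[
Z_\Sigma=\frac{\bm b^\top\Sigma^{1/2}\xi}{(\bm b^\top\Sigma\bm b)^{1/2}},\qquad \xi\sim\mathcal N(0,I).
\]
Denote its metric by $g_\Sigma$. Let $\kappa_0$ and $\zeta_0$ be the area and boundary length of $[0,1]^2$ in this metric.

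Let $\mathsf{CP}_n(c)$ be the probability that the region $\widehat m\pm c\,(\bm b^\top\Sigma\bm b/n)^{1/2}$ contains $m$ everywhere, and put
\[
\Delta_n=\sup_{c\ge0}\big|\mathsf{CP}_n(c)-\p(\max|Z_\Sigma|\le c)\big| .
\]
For $\alpha\in(0,1)$, let $c_\alpha(A,\ell)$ be the positive solution of $2\EC(c;A,\ell)=\alpha$. It exists and is unique, because $\EC$ is unimodal on $[0,\infty)$, tends to zero, and satisfies $2\EC(0;A,\ell)\ge1$.

\subsection{Conservative critical values}

\begin{theorem}\label{scr}
For any number of basis functions, $\mathsf{CP}_n(c)\ge1-\alpha-\Delta_n$ in each of the following cases.
\begin{enumerate}
\item[(1).] $c=c_\alpha(A,\ell)$, where $A$ and $\ell$ are the area and boundary length of an admissible metric $g\ge g_\Sigma$. If $g_\Sigma$ is admissible, one may take $c=c_\alpha(\kappa_0,\zeta_0)$.
\item[(2).] $\Sigma=\Sigma_1\otimes\Sigma_2$, with factors corresponding to $\bm b_1$ and $\bm b_2$, and $c=c_\alpha(\kappa_0,\zeta_0)$.
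\item[(3).] $\Sigma$ is arbitrary with condition number $\lambda$, and $c=c_\alpha(\lambda^2\kappa_0,\lambda\zeta_0)$.
\end{enumerate}
Moreover, in case (2), if $\alpha$ is fixed, $\zeta_0\to\infty$ and $\Delta_n\to0$, then $\liminf_n\mathsf{CP}_n(c)\ge e^{-\alpha}$.
\end{theorem}

\begin{remark}
Case (2) arises when $\epsilon_i=v(t_i)e_i$ for a deterministic scale function $v$ and a stationary sequence $(X_i,e_i)$, since $\Pi$ and $\Omega$ then both factorize. The function $m$ may still depend on time. Since $e^{-\alpha}>1-\alpha$, the last assertion shows that for a growing sieve the tube formula is strictly conservative in the limit. Bounding $\Delta_n$, which includes the sieve bias, and estimating $\Sigma$ are separate problems. They are studied in \cite{DZ21,DZ25}, and we do not address them.
\end{remark}

\begin{remark}
Since \eqref{ineq} holds at every nonnegative level, it can be integrated over an estimated scale. Let $\nu S^2\sim\chi^2_\nu$, with $S\ge0$ independent of $Z$. Under Assumptions \ref{A1} and \ref{A2}, for $c\ge0$ the probability $\p(\max_D|Z|>cS)$ is at most
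\[
2\,\E\,\EC(cS;A,\ell)=\p(|t_\nu|>c)+\frac{\ell}{2\pi}\Big(1+\frac{c^2}{\nu}\Big)^{-\nu/2}
+\frac{A}{\pi^{3/2}}\frac{\Gamma(\frac{\nu+1}2)}{\Gamma(\frac\nu2)}\frac{c}{\sqrt\nu}\Big(1+\frac{c^2}{\nu}\Big)^{-(\nu+1)/2}.
\]
This is the two-dimensional approximation of \cite{SL} for Gaussian linear models. Under our assumptions it is a finite-sample bound.
\end{remark}

\appendix

\section{Technical proofs}\label{appA}

Throughout, $e(r)=(\cos r,\sin r)^\top$.

\subsection{Reduction to a triangulation}\label{sec_red}

The function $\EC$ and the paths of $Z$ are continuous. In proving Theorem \ref{main} we may therefore take $u>0$ and make the following three reductions.

First, replace $g$ by $\lambda^2g$ with $\lambda>1$, and let $\lambda\downarrow1$ at the end. In the coordinates $(\theta,\lambda r)$, the quantity $\sigma_{rr}+\sigma$ becomes $\lambda^{-1}\sigma_{rr}+\lambda\sigma\ge(\lambda-\lambda^{-1})\sigma$. So we may assume that
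\begin{equation}\label{strict}
\sigma_{rr}+\sigma>0\ \text{ near }D,\qquad g-g_Z\ \text{ is positive definite on }D .
\end{equation}

Second, exhaust the interior of $D$ by simple polygons whose areas and perimeters converge to $A$ and $\ell$, and which have no side on a line $\theta=\text{const}$. Replace each vertex at which $\theta$ has a local extremum by a short segment $\theta=\text{const}$, and round off the other vertices. So we may assume that $\partial D$ consists alternately of segments $\theta=\text{const}$ and pairwise disjoint smooth graphs over intervals of $\theta$.

Third, choose a smooth compactly supported function $f(\theta,r)$ that equals the slope on each of these graphs. Let $R$ solve $\partial_\theta R=f(\theta,R)$ with $R(0,y)=y$. The substitution $r=R(\theta,y)$ is a smooth change of variables with $\partial_yR>0$. In the coordinates $(\theta,y)$, the domain $D$ is a simple polygon whose sides are parallel to the axes. After smooth increasing reparametrizations of $\theta$ and of $y$, its vertices have integer coordinates. This multiplies $\sigma$ by a positive function of $\theta$, so \eqref{strict} is preserved.

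Let $1/h$ be a large integer. Divide $D$ into squares of side $h$ in the coordinates $(\theta,y)$, and cut each square along the direction $(1,-1)$. We obtain a simplicial complex $\KK$ with vertex set $V$. Its edges have the form $hd$ with $d\in\{(1,0),(0,1),(1,-1)\}$. We write $r_v$ for the $r$-coordinate of a vertex $v$.

A \emph{leaf} is a maximal edge path on which $\theta$ is constant. A \emph{strip} is a maximal stack of adjacent squares between two consecutive lattice values of $\theta$. A strip $S$ has two \emph{sides} $I_S$ and $I_S'$, each contained in a leaf. Consider the graph whose nodes are the leaves and whose edges are the strips. It is connected. Each strip contains a crosscut $\theta=\text{const}$, which separates the Jordan domain $D$. Hence this graph is a tree.

We assign a correlation to each edge $vw$ by
\begin{equation}\label{rho}
\rho_{vw}=\begin{cases}
\cos(r_v-r_w),& \text{if $vw$ lies in a leaf},\\[2pt]
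\cos(r_v-r_w)-\tfrac12h^2s(r_v)s(r_w),&\text{if $vw$ joins the sides of a strip $S$}.
\end{cases}
\end{equation}
Here $s=\sigma(\theta_S,\cdot)$, where $\theta_S$ is the smallest value of $\theta$ on $S$. For an edge $hd$ at $v$, we have uniformly
\begin{equation}\label{edge}
2-2\rho_{vw}=h^2g_v(d)+\OO(h^3).
\end{equation}

A \emph{realization} of a subcomplex $B$ is a centered Gaussian vector $(G_v)$, indexed by the vertices of $B$, with unit variances and with correlations \eqref{rho} on the edges of $B$. It is \emph{straight} on a path within a leaf if $G_v=\ip{e(r_v)}{\xi}$ on that path, with $\xi\sim\mathcal N(0,I_2)$. Every leaf has a straight realization. By Lemma \ref{L1}, the whole complex has a nondegenerate realization that is close to $Z$. By Lemma \ref{L2}, each strip has a realization that is straight on a prescribed side. We fix a constant $C$ as in Lemma \ref{L2}, large enough that $|r_v-r_w|\le Ch$ for every edge.

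\subsection{The maximum principle: proof of Theorem \ref{main}}

Given $\psi\in\R^V$ and a realization $G$ of $B$, call a vertex $v$ \emph{active} if $G_v>\psi_v$. Let $B^+$ consist of the simplices of $B$ all of whose vertices are active. With $\chi$ denoting the Euler characteristic, put
\begin{equation}\label{U}
U_B(\psi)=\E\chi(B^+)=\sum_{T\in B}(-1)^{\dim T}\,\p(G_v>\psi_v\text{ for all }v\in T).
\end{equation}
The law of $G$ on a simplex is determined by \eqref{rho}. Hence \emph{$U_B$ does not depend on the realization}, and we may use different realizations for different subcomplexes. If $B$ is a path, $\chi(B^+)$ is the number of runs of active vertices.

Write $U=U_\KK$. Each simplex lies either in exactly one leaf, or in exactly one strip and in neither of its sides. Therefore
\begin{equation}\label{dec}
U=\sum_{\text{leaves }L}U_L+\sum_{\text{strips }S}\big(U_S-U_{I_S}-U_{I_S'}\big).
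\end{equation}

Let $G$ be any nondegenerate realization of $\KK$, and let $P(\psi)$ be the probability that some vertex is active. Both $U$ and $P$ are bounded and smooth. We show in five steps that
\begin{equation}\label{goal}
P(u\bm1)\le U(u\bm1)+\oo(1)\qquad\text{as }h\to0 .
\end{equation}

\medskip\noindent\textbf{Step one. A class of thresholds.}
Let $v$ be an inner vertex of a leaf, with neighbors $v_-$ and $v_+$ on that leaf. Put $d_\pm=|r_{v_\pm}-r_v|$ and
\[
\Delta_v\psi=\psi_{v_-}\sin d_++\psi_{v_+}\sin d_--\psi_v\sin(d_-+d_+).
\]
This operator annihilates the functions $\ip{e(r)}{z}$, $z\in\R^2$, and $\Delta_v\bm1>0$. Call two vertices $v,w$ of the same leaf \emph{opposite} if $\big||r_v-r_w|-\pi\big|\le2Ch$. In that case $|e(r_v)+e(r_w)|\le2Ch$. Let $\CC\subset\R^V$ be the closed set defined by the constraints
\begin{enumerate}
\item[(C1)] $\Delta_v\psi\ge0$ at every inner vertex of every leaf;
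\item[(C2)] $\psi_v+\psi_w\ge\sqrt h$ for every opposite pair;
\item[(C3)] $\psi_v\ge-1/h$ for every vertex.
\end{enumerate}
For small $h$ we have $u\bm1\in\CC$. Every $\psi\in\CC$ has the following two properties.

\emph{(a) In a straight realization of a path, if $v$ and $w$ are active and $|r_v-r_w|<\pi$, then all vertices between them are active.}

Indeed, $k(r)=\cos(r-\frac{r_v+r_w}2)$ is positive from $v$ to $w$ and is annihilated by $\Delta$. By (C1), the value of $(G-\psi)/k$ at each intermediate vertex is at least a weighted average of its two neighboring values, with positive weights. Its minimum is therefore attained at $v$ or $w$.

\emph{(b) If $\Delta\psi=0$ at all vertices strictly between two vertices $v,w$ of a leaf, then $|r_v-r_w|<\pi$.}

On this stretch $\psi$ agrees with a function $\psi(r)=\ip{e(r)}{z}$, which satisfies
\begin{equation}\label{mid}
\psi(r)+\psi(r')=2\cos\Big(\frac{r'-r}2\Big)\,\psi\Big(\frac{r+r'}2\Big).
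\end{equation}
Suppose (b) fails. Shorten the stretch so that it is minimal subject to $r_w-r_v\ge\pi$. The pairs $(v,w_-)$, $(v_+,w)$ and $(v,w)$ are then all opposite, and the first two are less than $\pi$ apart. By (C2) and \eqref{mid}, $\psi(\cdot)$ is positive at the midpoints of the first two pairs. These midpoints are within $Ch$ of each other, so $\psi(\cdot)$ is also positive at the midpoint of $(v,w)$, which lies between them. Now \eqref{mid} gives $\psi_v+\psi_w\le0$, contrary to (C2).

\medskip\noindent\textbf{Step two. If $\Delta_v\psi=0$, then $\partial U/\partial\psi_v\ge0$.}
Let $\operatorname{lk}_Bv$ be the link of $v$ in a subcomplex $B\ni v$. Differentiating \eqref{U} gives
\begin{equation}\label{der}
\frac{\partial U_B}{\partial\psi_v}=\phi(\psi_v)\,\E\big[\chi\big((\operatorname{lk}_Bv)^+\big)-1\,\big|\,G_v=\psi_v\big].
\end{equation}
Suppose a realization is straight on $v_-,v,v_+$. Conditionally on $G_v=\psi_v$, we have
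\[
(G_{v_-}-\psi_{v_-})\sin d_++(G_{v_+}-\psi_{v_+})\sin d_-=0,
\]
and neither term vanishes, almost surely. So exactly one of $v_\pm$ is active. It follows that $\partial U_L/\partial\psi_v=0$ for the leaf $L$ containing $v$.

The other terms of \eqref{dec} that depend on $\psi_v$ are the differences $U_S-U_I$, where $I\ni v$ is a side of $S$. Use a realization of $S$ that is straight on $I$. Conditionally on $G_v=\psi_v$, at most one neighbor of $v$ in $I$ is active; this is trivial if $v$ is an end of $I$. The link of $v$ in $S$ is a path containing these neighbors. Hence $\chi((\operatorname{lk}_Sv)^+)\ge\chi((\operatorname{lk}_Iv)^+)$, and \eqref{der} gives $\partial(U_S-U_I)/\partial\psi_v\ge0$.

\medskip\noindent\textbf{Step three. Comparison of a strip with its side.}
We claim that for $\psi\in\CC$ and each side $I$ of a strip $S$,
\begin{equation}\label{strip}
U_S(\psi)\ge U_I(\psi)-\OO(h^{-3})\,\Pb\Big(\frac1{4C\sqrt h}\Big).
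\end{equation}
Use the realization of Lemma \ref{L2} that is straight on $I$, and let $I'$ be the other side. List the vertices of $S$ in zigzag order, alternating between the sides, so that the triangles are the triples of consecutive vertices. When the active vertices are added in this order, each is coned over a single simplex or over the empty set. Thus $\chi(S^+)$ is the number of components of $S^+$. Two active vertices lie in the same component exactly when no two consecutive inactive vertices lie between them.

Suppose $\chi(S^+)<\chi(I^+)$. Then two runs of $I$ lie in the same component of $S^+$. So there are active vertices $v,w\in I$ in one component, separated on $I$ by a nonempty block of inactive vertices. Every vertex of $I'$ between $v$ and $w$ in the zigzag order is next to a vertex of this block, and must therefore be active. By (a), $|r_v-r_w|\ge\pi$. Hence $I'$ has a run of $r$-length at least $\pi-2Ch$, and this run contains an opposite pair $v',w'$. By (C2), $G_{v'}+G_{w'}>\sqrt h$.

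By Lemma \ref{L2}, $\|G_{v'}+G_{w'}\|\le4Ch$ for each of the $\OO(h^{-2})$ opposite pairs in $I'$. Also $\chi(S^+)-\chi(I^+)\ge-\OO(h^{-1})$ always. A union bound proves \eqref{strip}.

\medskip\noindent\textbf{Step four. If (C2) or (C3) is an equality, then $U$ is at least $1-\oo(1)$.}
Root the tree of leaves at an arbitrary leaf $L_0$. For each strip $S$, let $I_S$ be the side nearer the root, and let $L_S$ be the leaf containing the other side $I_S'$. Then \eqref{dec} becomes
\[
U=U_{L_0}+\sum_S\big(U_S-U_{I_S}\big)+\sum_S\big(U_{L_S}-U_{I_S'}\big).
\]
The last sum is nonnegative, because a subpath has no more runs than the whole path. There are $\OO(1/h)$ strips. By \eqref{strip}, $U\ge U_{L_0}-\oo(1)$ uniformly over $\CC$ and over $L_0$.

In the straight realization of $L_0$, the quantity $U_{L_0}$ is at least the probability that some vertex of $L_0$ is active. If $\psi_v=-1/h$ for some $v\in L_0$, this probability is at least $\Phi(1/h)$. Suppose instead that $\psi_v+\psi_w=\sqrt h$ for an opposite pair in $L_0$. If neither vertex is active, then either $|G_v+G_w|>\sqrt h$ or $G_v\in[\psi_v-2\sqrt h,\psi_v]$. Both events have probability $\oo(1)$. Consequently there is $\eta_h\to0$, with $\eta_h\ge0$, such that
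\begin{equation}\label{stop}
U(\psi)\ge1-\eta_h\quad\text{whenever $\psi\in\CC$ and some constraint (C2) or (C3) is an equality.}
\end{equation}

\medskip\noindent\textbf{Step five. The maximum principle.}
Define
\[
\mathcal L=\sum_{v,w\in V}\operatorname{Cov}(G_v,G_w)\frac{\partial^2}{\partial\psi_v\partial\psi_w}+\sum_{v\in V}\psi_v\frac{\partial}{\partial\psi_v}.
\]
Let $F(\psi)=\p(G_v>\psi_v\text{ for all }v\in T)$, where $T\subset V$. Then $F(\psi/\sqrt t)$ is the same probability for $\sqrt t\,G$, so it solves the heat equation associated with $\operatorname{Cov}(G)$. At $t=1$ this equation reads $\mathcal LF=0$. By \eqref{U} and inclusion--exclusion, $\mathcal LU=\mathcal LP=0$.

For $\varepsilon,\tau>0$, put
\[
H(\psi)=U(\psi)-P(\psi)-\varepsilon\sum_v\Pb(\psi_v)^2+\tau\sum_v\log\big(1+h^{-1}+\psi_v\big).
\]
On $\CC$ the logarithms are nonnegative, and direct differentiation gives
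\begin{equation}\label{LH}
\mathcal LH\le-2\varepsilon\sum_v\phi(\psi_v)^2+\tau|V| .
\end{equation}
Also $H\to\infty$ as $|\psi|\to\infty$ in $\CC$. So $H$ attains its minimum on $\CC$ at some point $\psi^*$. There are three cases.

\emph{Case 1: some constraint (C2) or (C3) is an equality.} By \eqref{stop} and $P\le1$, we have $H(\psi^*)\ge-\eta_h-\varepsilon|V|$.

\emph{Case 2: these constraints are strict, but some constraint (C1) is an equality.} Take a maximal block of consecutive vertices of a leaf at which $\Delta\psi^*=0$. Let $v$ and $w$ be the two vertices just outside the block. By (b), $|r_v-r_w|<\pi$. Define
\[
\gamma_x=\cos\Big(r_x-\frac{r_v+r_w}2\Big)-\cos\Big(\frac{r_w-r_v}2\Big)
\]
for $x$ in the block, and $\gamma_x=0$ elsewhere. On the block, $\gamma>0$ and $\Delta\gamma<0$. At $v$ and $w$, the constraint (C1) is strict or absent. Hence $\psi^*-t\gamma\in\CC$ for small $t>0$. The last three terms of $H$ are nondecreasing in each coordinate, and the last has a strictly positive derivative. Together with Step two, this gives $\partial H/\partial\psi_x>0$ on the block. So $H(\psi^*-t\gamma)<H(\psi^*)$ for small $t>0$, and this case cannot occur.

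\emph{Case 3: all constraints are strict.} Then $\psi^*$ is an interior minimum, so $\mathcal LH(\psi^*)\ge0$. By \eqref{LH}, $\sum_v\phi(\psi_v^*)^2\le\tau|V|/(2\varepsilon)$. In view of (C3), this forces $\min_v\psi_v^*\to\infty$ as $\tau\to0$ with $h$ and $\varepsilon$ fixed. Hence $U(\psi^*)$ and $P(\psi^*)$ tend to zero.

Combining the cases, $\liminf_{\tau\to0}\min_\CC H\ge-\eta_h-\varepsilon|V|$. We evaluate $H$ at $u\bm1$, let $\tau\to0$, and then let $\varepsilon\to0$. This gives $U(u\bm1)-P(u\bm1)\ge-\eta_h$, which is \eqref{goal}.

\medskip
To finish, let $J\subset D$ be finite and let $\delta>0$. Take $G$ from Lemma \ref{L1}. By Chebyshev's inequality,
\[
\p\Big(\max_JZ>u+\sqrt\delta\Big)\le P(u\bm1)+|J|\delta .
\]
By \eqref{goal} and Lemma \ref{L3}, the upper limit of $P(u\bm1)$ as $h\to0$ is at most $\EC(u;A,\ell)$. Let $\delta\to0$, and then let $J$ increase to a dense subset of $D$. This proves Theorem \ref{main}.\qed

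\subsection{Proof of Proposition \ref{sharp} and Theorem \ref{scr}}

\begin{proof}[Proof of Proposition \ref{sharp}]
The metric $g_Z$ is that of a sphere of radius $a$. The field has a finite Karhunen--Lo\`eve expansion and embeds the smooth disc $D$ in a unit sphere. For such a field, $\E\chi(\{Z\ge u\})=\EC(u;A,\ell)$; see \cite{TK,AT}.

The excursion set is the intersection of $D$ with a cap, which may be empty or the whole sphere. Almost surely it is empty, a disc or an annulus. Therefore $\p(\max_DZ>u)-\EC(u;A,\ell)$ is the probability of an annulus. Extend $Z$ to the sphere. An annulus occurs when $\{Z\le u\}$ is a cap of positive radius in the interior of $D$. If $a<1$, the center and radius of this cap have full support. If $a=1$, its center is uniform and independent of $|\xi|$, and its radius tends to $\pi/2$ as $|\xi|\to\infty$. In both of the stated cases, an annulus has positive probability.
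\end{proof}

\begin{proof}[Proof of Theorem \ref{scr}]
By symmetry, $\p(\max|Z_\Sigma|>c)\le2\p(\max Z_\Sigma>c)$. Case (1) then follows from Theorem \ref{main}.

In case (2), $Z_\Sigma$ is the field of Example \ref{ex_tensor}, with $\gamma_i=\Sigma_i^{1/2}\bm b_i/|\Sigma_i^{1/2}\bm b_i|$. Here $\kappa_0=L_1L_2$ and $\zeta_0=2(L_1+L_2)$. Apply Theorem \ref{main} and let $\varepsilon\to0$.

For case (3), note that
\[
g_\Sigma(v)=\min_{a\in\R}\frac{(\partial_v\bm b-a\bm b)^\top\Sigma(\partial_v\bm b-a\bm b)}{\bm b^\top\Sigma\bm b}.
\]
Hence $g_\Sigma\le\lambda g_I\le\lambda^2g_\Sigma$. The metric $\lambda g_I$ has the product form of Example \ref{ex_tensor}. Its area is at most $\lambda^2\kappa_0$, and its boundary length is at most $\lambda\zeta_0$. The claim follows as in case (2).

For the last assertion, we may assume that $L_1\to\infty$. Since
\[
\alpha\ge2L_1\phi(c)\Big(\frac1{\sqrt{2\pi}}+\frac{cL_2}{2\pi}\Big),
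\]
we have $c\to\infty$ and $L_2\phi(c)\to0$. Fix $k$ and divide $\gamma_1$ into $k$ arcs of equal length. On each of the resulting rectangles, the probability that $\max|Z_\Sigma|>c$ is at most
\[
\frac\alpha k+\frac{2(k-1)}k\Big(\Pb(c)+\frac{L_2\phi(c)}{\sqrt{2\pi}}\Big)=\frac\alpha k+\oo(1).
\]
The complementary events are symmetric convex sets in $\xi$. By the Gaussian correlation inequality \cite{Roy}, the probability of their intersection is at least the product of their probabilities. Thus $\liminf_n\mathsf{CP}_n(c)\ge(1-\alpha/k)^k$. Let $k\to\infty$.
\end{proof}

\section{Some auxiliary lemmas}\label{appB}

We work in the setting of Section \ref{sec_red}. The first lemma approximates $Z$ by a vector whose edge correlations are exactly \eqref{rho}.

\begin{lemma}\label{L1}
Let $\delta>0$. For all small $h$, on an enlarged probability space there is a nondegenerate realization $G$ of $\KK$ such that $\|G_v-Z(z)\|\le\delta$ whenever $z\in D$ and $v$ is a vertex nearest to $z$.
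\end{lemma}

\begin{proof}
We use the coordinates $(\theta,y)$. The quadratic form $Q_0(d)=d_1^2+d_1d_2+d_2^2$ equals one on the three edge directions. By \eqref{strict}, there is $b>0$ such that $g-g_Z-2bQ_0$ is positive definite on $D$. Choose a smooth field $Q$ of positive definite forms that is within $b/10$ of it on these directions.

Let $f_z$ be the density of $\mathcal N(z,\varepsilon^2(4Q_z)^{-1})$, and let $W$ be a white noise on $\R^2$ that is independent of $Z$. Put
\[
Y(z)=\varepsilon\int\sqrt{f_z}\,\dd W,\qquad Z_\varepsilon=\sqrt{1-\varepsilon^2}\,Z+Y .
\]
The field $Y$ has variance $\varepsilon^2$. Its induced metric is $\varepsilon^2/4$ times the Fisher information of the family $(f_z)$, and so equals $Q+\OO(\varepsilon^2)$. Thus $Z_\varepsilon$ has unit variance and is mean-square $C^1$. Fix $\varepsilon$ so small that $\|Z_\varepsilon-Z\|\le\delta/2$ on $D$, and $|g-2bQ_0-g_{Z_\varepsilon}|\le b/5$ on the edge directions.

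Define a symmetric matrix $N$ as follows. Put $N_{vv}=bh^2$. On edges put
\[
N_{vw}=\rho_{vw}-(1-bh^2)\operatorname{Cov}(Z_\varepsilon(v),Z_\varepsilon(w)),
\]
and let all other entries be zero. By \eqref{edge}, uniformly over edges $hd$,
\[
N_{vw}=\tfrac12h^2\big(2b+g_{Z_\varepsilon}(d)-g(d)\big)+\oo(h^2).
\]
So $|N_{vw}|\le bh^2/10+\oo(h^2)$. Each vertex has at most six neighbors. For small $h$, the matrix $N$ is therefore strictly diagonally dominant, and hence positive definite. Take
\[
G=\sqrt{1-bh^2}\,(Z_\varepsilon(v))_{v\in V}+G',
\]
where $G'\sim\mathcal N(0,N)$ is independent of $(Z,W)$. This is a nondegenerate realization, and $\|G_v-Z(z)\|\le\delta/2+\OO(h)$.
\end{proof}

The next lemma is the only place where the curvature bound is used.

\begin{lemma}\label{L2}
There is a constant $C$ with the following property. For all small $h$, every strip $S$ and each side $I$ of $S$, there is a realization $G$ of $S$ such that $G_v=\ip{e(r_v)}{\xi}$ for $v\in I$, and $\|G_w-\ip{e(r_w)}{\xi}\|\le Ch$ for $w$ on the other side $I'$.
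\end{lemma}

\begin{proof}
Let $I$ lie at $\theta$ and $I'$ at $\theta'=\theta\pm h$. The neighbors on $I$ of the vertex $(\theta',y)$ are $(\theta,y)$ and $(\theta,y+\theta'-\theta)$. At one end of $I'$ only one of these points belongs to $I$, but we still use both in the construction. As functions of $r=R(\theta',y)$, their $r$-coordinates are $r+ha_1(r)$ and $r+ha_2(r)$. The functions $a_1,a_2$ are bounded in $C^1$, uniformly in $h$ and $S$.

Let $s$ be as in \eqref{rho}. For nearby $r_1\ne r_2$, let $M(r_1,r_2)\in\R^2$ solve $\ip{M}{e(r_i)}=s(r_i)$ for $i=1,2$. By Cramer's rule, $M$ extends smoothly to the diagonal, where it equals $se+s'e'$. Put $\mu(r)=M(r+ha_1,r+ha_2)$. Then
\[
\mu=se+s'e'+\OO(h),\qquad \mu'=(s+s'')e'+\OO(h).
\]
Define
\[
p=e-\tfrac12h^2s\mu,\qquad q=\sqrt{1-|p|^2}.
\]
By construction, $\ip{p(r_w)}{e(r_v)}=\rho_{vw}$ for every edge joining $w\in I'$ to $v\in I$. Since $q^2=h^2\big(s\ip{\mu}{e}-h^2s^2|\mu|^2/4\big)$, we have $q=hs+\OO(h^2)$ and $q'=hs'+\OO(h^2)$. Moreover,
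\[
|p'|^2=1-h^2\big(s'^2+s(s+s'')\big)+\OO(h^3).
\]
By \eqref{strict}, for small $h$,
\[
|p'|^2+q'^2=1-h^2s(s+s'')+\OO(h^3)\le1 .
\]
So $(p,q)$ is a curve of speed at most one on the unit sphere of $\R^3$.

Let $w,w'$ be consecutive on $I'$, and write $p_w=p(r_w)$ and $q_w=q(r_w)$. The speed bound gives $\ip{p_w}{p_{w'}}+q_wq_{w'}\ge\cos(r_w-r_{w'})$. On the other hand,
\[
\ip{p_w}{p_{w'}}=\cos(r_w-r_{w'})-h^2s(r_w)^2+\OO(h^3)<\cos(r_w-r_{w'}).
\]
We can therefore choose angles $\omega_w$ successively along $I'$ so that
\[
\ip{p_w}{p_{w'}}+q_wq_{w'}\cos(\omega_w-\omega_{w'})=\cos(r_w-r_{w'}).
\]
Let $\xi'$ be an independent copy of $\xi$, and set $G_w=\ip{p_w}{\xi}+q_w\ip{e(\omega_w)}{\xi'}$ for $w\in I'$. Together with $G_v=\ip{e(r_v)}{\xi}$ on $I$, this is a realization of $S$. The stated bound holds because $|p-e|+q=\OO(h)$.
\end{proof}

The last lemma recovers the classical formula from the triangulation.

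\begin{lemma}\label{L3}
As $h\to0$, $U(u\bm1)\to\EC(u;A,\ell)$.
\end{lemma}

\begin{proof}
For an edge $vw$, let $n_{vw}$ be the probability that exactly one of its ends is active. Both ends are active with probability $\Pb(u)-n_{vw}/2$. For a triangle, let $\pi_j$ be the probability that exactly $j$ vertices are active. Then $\pi_1+2\pi_2+3\pi_3=3\Pb(u)$, and the sum of $n_{vw}$ over its three edges is $2(\pi_1+\pi_2)$. Hence
\[
\pi_3=\Pb(u)-\frac14\sum n_{vw}+\frac{\pi_1-\pi_2}6 .
\]
We substitute into \eqref{U} and use $\chi(\KK)=1$. The terms from interior edges cancel, and
\begin{equation}\label{Uu}
U(u\bm1)=\Pb(u)+\frac14\sum_{\text{boundary edges}}n_{vw}+\frac16\sum_{\text{triangles}}(\pi_1-\pi_2).
\end{equation}

Fix a triangle. Its three variables can be written as $\sqrt{1-\varrho^2}\,\xi_0+\ip{z_i}{\xi}$, where $(\xi_0,\xi)$ is standard normal in $\R^3$ and the points $z_i\in\R^2$ lie on a circle of radius $\varrho$ about the origin. The planar triangle $z_1z_2z_3$ has squared side lengths \eqref{edge}. Its angles are therefore bounded away from zero, and $\varrho=\OO(h)$. Let $a$ be its area.

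Let $Y_1\le Y_2\le Y_3$ be the ordered values of $\ip{z_i}{\xi}$, and put $F(y)=\Pb\big((u-y)/\sqrt{1-\varrho^2}\big)$. Conditioning on $\xi$ gives
\[
n_{vw}=\sqrt{2/\pi}\,\phi(u)\,|z_v-z_w|+\OO(h^2),\qquad \pi_1-\pi_2=\E\big[F(Y_3)-2F(Y_2)+F(Y_1)\big].
\]
Let $\beta_1,\beta_2,\beta_3$ be the central angles of the arcs between the points $z_i$. They sum to $2\pi$, and $a=\frac12\varrho^2\sum_i\sin\beta_i$. In polar coordinates,
\[
\E Y_3^2=\frac{\varrho^2}{\pi}\sum_i\int_{-\beta_i/2}^{\beta_i/2}\cos^2\omega\,\dd\omega=\varrho^2+\frac a\pi .
\]
By symmetry, $\E Y_1^2=\E Y_3^2$ and $\E(Y_3-2Y_2+Y_1)=0$. Since $\sum_i\E Y_i^2=3\varrho^2$, we obtain $\E(Y_3^2-2Y_2^2+Y_1^2)=6a/\pi$. Taylor's formula, with $F''(0)=u\phi(u)+\OO(h^2)$, now yields
\[
\frac{\pi_1-\pi_2}6=\frac a{2\pi}\,u\phi(u)+\OO(h^3).
\]
There are $\OO(h^{-2})$ triangles and $\OO(h^{-1})$ boundary edges. By \eqref{edge}, the areas of the triangles sum to $A+\OO(h)$, and the lengths of the boundary edges sum to $\ell+\OO(h)$. The lemma follows from \eqref{Uu}.
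\end{proof}

\end{document}
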